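# Minimax Estimation of Kernel Stein Discrepancy with an Inexact Score: Independent versus Sample-Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an exact score, the kernel Stein discrepancy (KSD) can be estimated from $n$ observations at the Hilbert–Schmidt scale $\sqrt{\|C_\star\|_{\rm HS}/n}$, which improves on the trace scale of the V-statistic. We determine how much of this gain survives when the score is known only to root-mean-square accuracy $\eta$. For every bounded, continuously differentiable kernel and every reference target on $\mathbb R^d$ with a centered, square-integrable Stein feature, we find the local asymptotic minimax risk at $\eta=t/\sqrt n$, up to absolute constants. Errors independent of the sample add a term linear in $\eta$. If the error may depend arbitrarily on the sample, every estimator pays a further term $\sqrt{\beta\eta}\,n^{-1/4}$, where $\beta$ is an explicit variational constant. For a Gaussian target and the kernel $e^{-\alpha\|x-y\|^2/d}$, this term is the geometric mean of $\eta$ and the trace scale. In that example, no estimator as stable under score errors as the V-statistic improves on the trace scale, even when given the exact score. At fixed bandwidth, dependence can inflate the risk by a factor exponential in $d$.

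## 1 Introduction

The KSD measures the distance from a sampling distribution $P$ to a target $P_0$ using only the score $s_0$ of the target [4, 11, 15]. That score often comes from a fitted model or a numerical routine, and is then inexact. Its error need not be independent of the sample on which the KSD is evaluated. The evaluation points may have been in the training set, or the model may have been tuned after they were seen.

The minimax results we know of take the score to be exact. Lower bounds of order $n^{-1/2}$ are proved in [5] and extended to other kernel discrepancies in [6]. Inexact scores have been analyzed for particular schemes, including subsampling [12], Monte Carlo integration of latent variables [13], and parametric fitting on the test sample [14].

Our starting point is the work of Gogolashvili [10]. For a known target with Stein covariance operator $C_\star$, it shows that the minimax risk has order $\sqrt{\|C_\star\|_{\rm HS}/n}$. The square-root U-statistic attains this scale, while the V-statistic has risk of order $\sqrt{\operatorname{tr}(C_\star)/n}$. That paper closes by asking for the sharp scale of the extra error caused by an estimated score. We answer the question locally, in the model where nothing is known about the estimated score except its accuracy.

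This model is the structure-agnostic one of Balakrishnan, Kennedy and Wasserman [2], except that we let the pilot estimate depend on the sample. The closest precedent for the resulting phenomenon is in robust testing. Canonne, Hopkins, Li, Liu and Narayanan [3] separate adaptive from oblivious contamination in testing an isotropic Gaussian mean. With a fraction $\epsilon$ of adaptively replaced observations, their squared separation contains the term $\epsilon\sqrt{d/n}$. Our Gaussian example has the same form. In our problem the observations are intact, the perturbation acts on the target, and the main task is to find the constant for a general target and kernel.

**Contributions.** In shrinking neighborhoods of a reference target, and for $\eta=t/\sqrt n$ with $n\to\infty$, we show that the minimax risk has order

$$
\sqrt{\frac{\|C_\star\|_{\rm HS}}{n}}+a\eta+\sqrt{\frac{\beta\eta}{\sqrt n}} .
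$$

The constants $a$ and $\beta$ are defined in Section 2. The last term is absent if the score error is independent of the sample.

The main result is the lower bound. We build two experiments with different KSD values and the same law of the sample, and then transport the conditional law of one target onto that of the other. The proof combines the Fisher information identity behind the van Trees inequality [9] with a bound on Wasserstein distance along a heat flow, an idea from [16]. The matching estimator selects among quadratic forms obtained by convex duality, in the tradition of [7].

The lower bound also restricts estimators that receive the exact score. Their local risk, multiplied by their Lipschitz constant in the score values, is at least of order $\beta/\sqrt n$.

**Notation.** We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $|\cdot|$ for the Euclidean norm. For a positive definite matrix $D$, $|u|_D^2=u^\top Du$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, unless a subscript indicates a dependence.

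**Organization.** Section 2 defines the model and the constants. Section 3 gives the upper bounds, the lower bound, their consequences and the Gaussian example. The longer proofs are in the appendices.

## 2 Setup

Let $k\in C^{1,1}(\mathbb R^d\times\mathbb R^d)$ be a positive definite kernel with $k(x,x)\le1$, and let $\mathcal H=\mathcal H_k^d$. For a vector field $s$, define

$$
\xi_s(x)=s(x)k(x,\cdot)+\nabla_xk(x,\cdot)\in\mathcal H .
$$

Then $\operatorname{KSD}(P_0,P)=\|\mathbb E_P\xi_{s_0}(X)\|$. The two standard estimators, computed with a field $s$, are

$$
\widehat{\operatorname{KSD}}_V(s)=\Big\|\frac1n\sum_i\xi_s(X_i)\Big\|,\qquad
\widehat{\operatorname{KSD}}_U(s)=\sqrt{U_n(s)_+},
$$

where $U_n(s)=\frac1{n(n-1)}\sum_{i\ne j}\langle\xi_s(X_i),\xi_s(X_j)\rangle$.

Since the target is no longer known exactly, we measure difficulty near a fixed reference target $P_\star$.

**Assumption 1.** $P_\star$ has a positive $C^1$ density on $\mathbb R^d$, with score $s_\star$. The feature $\xi:=\xi_{s_\star}$ satisfies $\mathbb E_\star\xi(X)=0$ and $0<\mathbb E_\star\|\xi(X)\|^2<\infty$.

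Put $K(x,y)=\langle\xi(x),\xi(y)\rangle$ and

$$
C_\star=\mathbb E_\star[\xi(X)\otimes\xi(X)],\qquad h=\|C_\star\|_{\rm HS},\qquad r_{\rm eff}=\operatorname{tr}(C_\star)^2/h^2 .
$$

Let $\|\cdot\|_\star$ be the norm of $L^2(P_\star;\mathbb R^d)$, and let $\|e\|_n^2=n^{-1}\sum_i|e(X_i)|^2$.

The local class $\mathcal N_n$ consists of the pairs $(P_0,P)$ in which $P_0$ has a positive $C^1$ density and

$$
\|s_0-s_\star\|_\star\le n^{-1/3},\qquad \Big\|\frac{dP}{dP_\star}-1\Big\|_\infty\le n^{-1/3}.
$$

We observe i.i.d. $X_1,\dots,X_n\sim P$ and a jointly measurable random vector field $\hat s$. We call $\hat s$ *$\eta$-accurate* if

$$
\mathbb E\|\hat s-s_0\|_\star^2\le\eta^2\quad\text{and}\quad\mathbb E\|\hat s-s_0\|_n^2\le\eta^2 .
$$

The conditional law of $\hat s$ given the sample is otherwise arbitrary, and may depend on $(P_0,P)$. The minimax risk is

$$
R_n(\eta)=\inf_{\widehat T}\ \sup_{(P_0,P)\in\mathcal N_n}\ \sup_{\hat s\ \eta\text{-accurate}}\ \mathbb E\big|\widehat T(X_1,\dots,X_n,\hat s)-\operatorname{KSD}(P_0,P)\big| .
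$$

Estimators may use $P_\star$, $k$ and $\eta$. We write $R_n^{\rm ind}(\eta)$ for the same quantity with $\hat s$ required to be independent of the sample.

Let $S:\mathcal H\to L^2(P_\star;\mathbb R^d)$ be the inclusion map. Its adjoint is $S^*e=\mathbb E_\star[e(X)k(X,\cdot)]$, and $\|S\|_{\rm op}\le1$. Integration by parts gives

$$
\mathbb E_\star[g(X)\xi(X)]=-S^*\nabla g,\qquad g\in C_c^\infty(\mathbb R^d). \tag{1}
$$

Let $\Pi$ be the orthogonal projection onto the closure $\mathcal G$ of $\{\nabla g:g\in C_c^\infty\}$. Truncation, cutoff and mollification show that $\mathcal G$ contains every square-integrable gradient of a $C^1$ function. In particular, $s_0-s_\star\in\mathcal G$ on $\mathcal N_n$.

With $X,Y\sim P_\star$ independent, define

$$
a=\|\Pi S\|_{\rm op},\qquad b^2=\mathbb E|\xi(X)(Y)|^2 .
$$

By (1) and $h>0$, we have $a>0$.

To define $\beta$, consider finite sums $\psi(x,y)=\sum_l g_l(x)g'_l(y)$ with all $g_l,g'_l\in C_c^\infty$. Set

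$$
\|\psi\|_\nabla^2=\mathbb E|\nabla_x\psi(X,Y)|^2,\qquad
B_\psi=\tfrac12\,\mathbb E\big[\psi(X,Y)\{\xi(X)\otimes\xi(Y)+\xi(Y)\otimes\xi(X)\}\big].
$$

The operator $B_\psi$ is self-adjoint and has finite rank. With the convention $0/0=0$, let

$$
\beta=\sup_{\|\psi\|_\nabla\le1}\frac{(\operatorname{tr}B_\psi)^2}{\|B_\psi\|_1}. \tag{2}
$$

This constant lies between quantities that can be computed by direct integration.

**Proposition 1 (Bounds on $\beta$).** *Under Assumption 1,*

$$
\beta\le\min\big\{b,\ a\sqrt{\operatorname{tr}C_\star}\big\}.
$$

*If also $\xi:\mathbb R^d\to\mathcal H$ is $C^1$ and $\sum_i\mathbb E_\star\|\partial_i\xi\|^2<\infty$, then*

$$
\beta\ge h^2\big/\big(\mathbb E|\nabla_xK(X,Y)|^2\big)^{1/2}.
$$

The proof is in Appendix A.

## 3 Main Results

We use two elementary inequalities:

$$
\big|\sqrt{x_+}-\sqrt{y_+}\big|\le|x-y|^{1/2},\qquad \big|\sqrt{x_+}-\theta\big|\le|x-\theta^2|/\theta\quad(\theta>0).
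$$

Applying the first when $\theta\le\Delta$ and the second otherwise gives

$$
\mathbb E|W-\theta^2|\lesssim\Delta\theta+\Delta^2\quad\Longrightarrow\quad\mathbb E\big|\sqrt{W_+}-\theta\big|\lesssim\Delta. \tag{3}
$$

### 3.1 Upper bounds

We first substitute $\hat s$ into the U-statistic. This requires no reference target. For a pair $(P_0,P)$, put

$$
h_P=\|\mathbb E_P\,\xi_{s_0}\otimes\xi_{s_0}\|_{\rm HS},\qquad b_P^2=\mathbb E_{P\otimes P}|\xi_{s_0}(X)(Y)|^2,
$$

and let $a_P$ be the norm of the inclusion $\mathcal H\to L^2(P;\mathbb R^d)$.

**Theorem 2 (U-statistic with an inexact score).** *Let $n\ge2$, $\mathbb E_P\|\xi_{s_0}\|^2<\infty$ and $\mathbb E\|\hat s-s_0\|_n^2\le\eta^2$. Then*

$$
\mathbb E\big|\widehat{\operatorname{KSD}}_U(\hat s)-\operatorname{KSD}(P_0,P)\big|
\lesssim\sqrt{\frac{h_P}n}+(a_P+n^{-1/4})\eta+\sqrt{\frac{b_P\eta}{\sqrt n}} .
$$

*Proof.* Write $\theta=\operatorname{KSD}(P_0,P)$, $e=\hat s-s_0$ and $m_i=(n-1)^{-1}\sum_{j\ne i}\xi_{s_0}(X_j)$. Then $U_n(\hat s)=U_n(s_0)+Z_1+Z_2$, where

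$$
Z_1=\frac2n\sum_ie(X_i)^\top m_i(X_i),\qquad
Z_2=\frac1{n(n-1)}\sum_{i\ne j}e(X_i)^\top e(X_j)\,k(X_i,X_j).
$$

By [10, Theorem 2], $U_n(s_0)$ has mean $\theta^2$ and variance at most $4\theta^2h_P/n+2h_P^2/(n(n-1))$. Since $m_i$ is independent of $X_i$,

$$
\mathbb E|m_i(X_i)|^2\le a_P^2\theta^2+b_P^2/(n-1).
$$

Cauchy–Schwarz gives $\mathbb E|Z_1|\lesssim\eta(a_P\theta+b_P/\sqrt n)$. Thus (3) applies to $U_n(s_0)+Z_1$ with $\Delta^2=h_P/n+a_P^2\eta^2+b_P\eta/\sqrt n$.

Let $M_n=n^{-1}\sum_ik(X_i,\cdot)\otimes k(X_i,\cdot)$. The Gram matrix and its diagonal part both lie between $0$ and $n\|M_n\|_{\rm op}I$. Hence $|Z_2|\le2\|M_n\|_{\rm op}\|e\|_n^2$. Moreover,

$$
\mathbb E\|M_n\|_{\rm op}\le a_P^2+\mathbb E\|M_n-\mathbb EM_n\|_{\rm HS}\le a_P^2+n^{-1/2}.
$$

Adding $Z_2$ therefore changes the risk by at most $\mathbb E|Z_2|^{1/2}\lesssim(a_P+n^{-1/4})\eta$. ∎

The square-root term comes from $Z_1$, because a sample-dependent error can align with the fluctuation of the empirical Stein mean. Near a reference target, a different estimator replaces $b$ by $\beta$.

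**Theorem 3 (Local upper bound).** *Under Assumption 1, for all $n\ge2$ and $\eta\ge0$,*

$$
R_n^{\rm ind}(\eta)\lesssim\sqrt{\frac hn}+a\eta+n^{-2/3},\qquad
R_n(\eta)\lesssim\sqrt{\frac hn}+a\eta+\sqrt{\frac{\beta\eta}{\sqrt n}}+n^{-2/3}.
$$

The estimator and the proof are in Appendix B.

### 3.2 Lower bound

None of the three leading terms can be improved.

**Theorem 4 (Minimax lower bound).** *Under Assumption 1, for every $t\ge0$,*

$$
\liminf_{n\to\infty}\sqrt n\,R_n^{\rm ind}(t/\sqrt n)\gtrsim\sqrt h+at,
$$

$$
\liminf_{n\to\infty}\sqrt n\,R_n(t/\sqrt n)\gtrsim\sqrt h+at+\sqrt{\beta t}.
$$

*Both bounds remain true if $\hat s$ is required to be the score of a positive $C^1$ density.*

The proof is in Appendix D. Its hard instances are finite-dimensional exponential tilts of $P_\star$ by smooth, compactly supported functions. The bound therefore does not rely on heavy tails or on irregular score errors.

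### 3.3 Minimax optimality and the cost of dependence

Write $\Phi_0(t)=\sqrt h+at$ and $\Phi(t)=\Phi_0(t)+\sqrt{\beta t}$.

**Corollary 5 (Minimax optimality).** *Under Assumption 1, for every $t\ge0$, the lower and upper limits of $\sqrt nR_n^{\rm ind}(t/\sqrt n)$ are $\asymp\Phi_0(t)$. Those of $\sqrt nR_n(t/\sqrt n)$ are $\asymp\Phi(t)$. Moreover,*

$$
\sup_{t\ge0}\frac{\Phi(t)}{\Phi_0(t)}=1+\frac12\Big(\frac{\beta^2}{a^2h}\Big)^{1/4}\le1+\frac12r_{\rm eff}^{1/8}.
$$

*Proof.* The first two claims combine Theorems 3 and 4. The supremum is attained at $t=\sqrt h/a$, and $\beta^2\le a^2\operatorname{tr}C_\star$ by Proposition 1. ∎

Under independent errors, the Hilbert–Schmidt scale survives exactly when $t\lesssim\sqrt h/a$. Under dependent errors, one needs $t\lesssim h/\beta$ as well.

Now consider estimators that see the score only at the sample points. Call such an estimator *$L$-stable* if, for every sample,

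$$
|\widehat T(s)-\widehat T(s')|\le L\|s-s'\|_n\qquad\text{for all }s,s'.
$$

The V-statistic is $1$-stable, by the triangle inequality and $k(x,x)\le1$.

**Corollary 6 (Stability versus accuracy).** *Under Assumption 1, every sequence of $L$-stable estimators, $L>0$, satisfies*

$$
\limsup_{n\to\infty}\ \sqrt n\sup_{(P_0,P)\in\mathcal N_n}\mathbb E\big|\widehat T_n(s_0)-\operatorname{KSD}(P_0,P)\big|\gtrsim\frac\beta L .
$$

*Proof.* Denote the left side by $\varrho$. Replacing $s_0$ by an $\eta$-accurate field increases the risk by at most $L\eta$. Theorem 4 then gives $\varrho+Lt\ge c\sqrt{\beta t}$ for every $t$, with $c>0$ absolute. Take $t=c^2\beta/(4L^2)$. ∎

### 3.4 Dimension dependence at a Gaussian target

Let $P_\star=N(0,I_d)$ and $k(x,y)=e^{-\gamma|x-y|^2}$, so that $\operatorname{tr}C_\star=(1+2\gamma)d$. Put $q=1+8\gamma$ and $\omega=(1+\sqrt q)^2/4$.

**Proposition 7 (Gaussian constants).** *For all $d\ge1$ and $\gamma>0$,*

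$$
h^2\asymp d(1+\gamma^2d)\,q^{-d/2},\qquad\beta^2\asymp b^2\asymp d(1+\gamma)\,q^{-d/2},
$$

$$
\max\Big\{\frac{2\gamma}\omega\,\omega^{-d/2},\ (1+4\gamma)^{-d/2}\Big\}\le a^2\le\|S\|_{\rm op}^2=\omega^{-d/2}.
$$

The proof is in Appendix C.

For $\gamma=\alpha/d$ with $\alpha$ fixed, we get $h\asymp_\alpha\beta\asymp_\alpha\sqrt d$, $a\asymp_\alpha1$ and $r_{\rm eff}\asymp_\alpha d$. The local minimax scale is

$$
\frac{d^{1/4}}{\sqrt n}+\eta+\Big(\eta\sqrt{\frac dn}\Big)^{1/2}.
$$

The last term is the geometric mean of $\eta$ and the trace scale. The largest cost of dependence is of order $d^{1/8}$, so the bound $r_{\rm eff}^{1/8}$ in Corollary 5 is attained.

In this regime, Corollary 6 shows that every $1$-stable estimator has local risk $\gtrsim_\alpha\sqrt{\operatorname{tr}(C_\star)/n}$. This is the risk of the V-statistic. Reaching the Hilbert–Schmidt scale requires $L\gtrsim_\alpha r_{\rm eff}^{1/4}$. The factor gained in accuracy in [10] must therefore be lost in stability, whichever estimator is used.

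For fixed $\gamma$, the largest cost of dependence is $\asymp_\gamma(\omega/\sqrt q)^{d/8}$. This is exponential in $d$, because $\omega>\sqrt q$.

In both regimes $a$ is comparable to $\|S\|_{\rm op}$ and $\beta$ to $b$. On $\mathcal N_n$ we have $h_P\lesssim h+o(1)$, $a_P\lesssim\|S\|_{\rm op}$ and $b_P\lesssim b+o(1)$. By Theorem 2, $\widehat{\operatorname{KSD}}_U(\hat s)$ is then locally minimax, up to constants depending on $\alpha$ or $\gamma$.

The square-root term can also be exhibited at every sample size. In the next example, the score error comes from moving the mean of the model slightly toward the data.

**Proposition 8 (A finite-sample example).** *Let $n,d\ge1$ and $\gamma,\eta>0$. Consider the pairs $P_0=N(u,I_d)$, $P=N(v,I_d)$ with $u,v\in\mathbb R^d$, and fields $\hat s(x)=\tilde u-x$ with $|\tilde u-u|\le\eta$, where $\tilde u$ is a function of $u$ and the sample. Every estimator has worst-case risk*

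$$
\gtrsim(1+4\gamma)^{-d/4}\big(\eta\sqrt{d/n}\big)^{1/2}.
$$

*Proof.* Here $\operatorname{KSD}(P_0,P)=(1+4\gamma)^{-d/4}|u-v|$. Draw $v\sim N(0,I_d)$ and, independently, $u-v\sim N(0,\sigma^2I_d)$, with $\sigma^2=\eta/(4\sqrt{nd})$.

The posterior of $v$ is $N(\hat v,\nu^2I_d)$, where $\hat v=n\bar X/(n+1)$ and $\nu^2=1/(n+1)$. The posterior of $u$ is $N(\hat v,(\nu^2+\sigma^2)I_d)$. Define

$$
\hat u=\hat v+\frac{\nu}{\sqrt{\nu^2+\sigma^2}}\,(u-\hat v).
$$

Then $(X_1,\dots,X_n,\hat u)$ has the same law as $(X_1,\dots,X_n,v)$. That is the law of the observations for a correct model with an exact score, where the KSD is zero. Also,

$$
\mathbb E|\hat u-u|^2=d\big(\sqrt{\nu^2+\sigma^2}-\nu\big)^2\le\frac{d\sigma^4}{4\nu^2}\le\frac{\eta^2}{32}.
$$

Set $\tilde u=\hat u$ if $|\hat u-u|\le\eta$, and $\tilde u=u$ otherwise. By the Markov and Paley–Zygmund inequalities, with probability at least $3/16-1/32=5/32$ we have both $\tilde u=\hat u$ and $|u-v|\ge\sigma\sqrt d/2$.

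On this event the estimator returns the same value in the two experiments. Its two errors then sum to at least $(1+4\gamma)^{-d/4}\sigma\sqrt d/2$. Taking expectations proves the claim. ∎

## 4 Conclusion

For bounded kernels and score errors of order $n^{-1/2}$, we have determined the local asymptotic minimax risk of KSD estimation up to absolute constants. Independent errors add $a\eta$ to the Hilbert–Schmidt scale. Sample-dependent errors add a further $\sqrt{\beta\eta}\,n^{-1/4}$. An evaluation sample that is independent of the fitted score removes this term, and no choice of estimator can do so otherwise.

The lower bound is a worst case over the form of dependence, and a particular training procedure may behave better. The estimator of Theorem 3 uses the reference target, and we have not studied its computational cost. We have shown that the ordinary U-statistic is optimal in the two Gaussian regimes above. Characterizing all targets and kernels for which it is optimal remains open.

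## A Proof of Proposition 1 and a dual form of $\beta$

For a bounded self-adjoint operator $Q$ on $\mathcal H$, let

$$
N(Q)=\big(\mathbb E_\star\|\Pi SQ\xi(Y)\|_\star^2\big)^{1/2}.
$$

Applying (1) in the variable $x$,

$$
\operatorname{tr}(QB_\psi)=\mathbb E\big[\psi(X,Y)\langle\xi(X),Q\xi(Y)\rangle\big]
=-\mathbb E\big\langle\nabla_x\psi(\cdot,Y),\,\Pi SQ\xi(Y)\big\rangle_\star .
$$

The maps $y\mapsto\nabla_x\psi(\cdot,y)$ form a dense subspace of $L^2(P_\star;\mathcal G)$. Hence

$$
\sup_{\|\psi\|_\nabla\le1}\operatorname{tr}(QB_\psi)=N(Q). \tag{4}
$$

The same integration by parts gives, for a unit vector $f\in\mathcal H$,

$$
\langle f,B_\psi f\rangle=-\mathbb E\big[\langle\nabla_x\psi(\cdot,Y),\Pi Sf\rangle_\star\,\langle\xi(Y),f\rangle\big].
$$

By Cauchy–Schwarz and $\|C_\star\|_{\rm op}\le h$,

$$
\|B_\psi\|_{\rm op}\le a\sqrt h\,\|\psi\|_\nabla. \tag{5}
$$

*Proof of Proposition 1.* Since $|\operatorname{tr}B_\psi|\le\|B_\psi\|_1$, (4) gives $\beta\le N(I)$. By definition, $N(I)\le b$ and $N(I)\le a\sqrt{\operatorname{tr}C_\star}$.

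For the lower bound, take $\psi=\sum_{j\le\ell}g_j(x)g_j(y)$. Then $B_\psi\succeq0$, so by homogeneity

$$
\beta\,\|\psi\|_\nabla\ge\operatorname{tr}B_\psi=\sum_{j\le\ell}\|\mathbb E_\star g_j\xi\|^2 .
$$

By cutoff and mollification, this extends to $C^1$ functions $g_j$ with $g_j$ and $\nabla g_j$ square-integrable.

Let $(\lambda_j,f_j)$ be the eigenpairs of $C_\star$, and choose $g_j=\langle\xi(\cdot),f_j\rangle$. The right side becomes $\sum_{j\le\ell}\lambda_j^2$, and

$$
\|\psi\|_\nabla^2=\sum_{j\le\ell}\lambda_j\|\nabla g_j\|_\star^2\le\sum_i\mathbb E_\star\langle\partial_i\xi,C_\star\partial_i\xi\rangle=\mathbb E|\nabla_xK(X,Y)|^2 .
$$

Let $\ell\to\infty$. ∎

**Lemma 9 (Duality).** *For every $r\in(0,1]$ there is a self-adjoint $Q_r$ with $\|Q_r-I\|_{\rm op}\le r$ and $N(Q_r)\le\beta/(4r)$.*

*Proof.* The self-adjoint operators with $\|Q-I\|_{\rm op}\le r$ form a convex set, compact in the weak operator topology. The map $(Q,\psi)\mapsto\operatorname{tr}(QB_\psi)$ is bilinear. It is continuous in $Q$, because $B_\psi$ has finite rank. Fan's minimax theorem [8] allows us to exchange a minimum over this compact convex set with a supremum over the convex set $\{\|\psi\|_\nabla\le1\}$. With (4), this gives

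$$
\min_QN(Q)=\sup_{\|\psi\|_\nabla\le1}\big\{\operatorname{tr}B_\psi-r\|B_\psi\|_1\big\}.
$$

If $\beta>0$, then (2) bounds the right side by $\sup_x(x-rx^2/\beta)=\beta/(4r)$. If $\beta=0$, every $\operatorname{tr}B_\psi$ vanishes and the right side is zero. ∎

## B Proof of Theorem 3

Fix $(P_0,P)\in\mathcal N_n$, and put

$$
m=\mathbb E_P\xi+S^*(s_0-s_\star),\qquad\vartheta=\|m\|.
$$

Since $\mathbb E_P\xi_{s_0}-m=S^*[(dP/dP_\star-1)(s_0-s_\star)]$, we have

$$
|\operatorname{KSD}(P_0,P)-\vartheta|\le n^{-2/3}.
$$

It therefore suffices to estimate $\vartheta$.

We use the observable features $\zeta_i=\xi(X_i)+S^*\Pi(\hat s-s_\star)$. As $s_0-s_\star\in\mathcal G$,

$$
\zeta_i=m+\delta+\varepsilon_i,\qquad\delta=S^*\Pi(\hat s-s_0),\qquad\varepsilon_i=\xi(X_i)-\mathbb E_P\xi .
$$

Here $\mathbb E\|\delta\|^2\le a^2\eta^2$. The $\varepsilon_i$ are i.i.d. and centered, with covariance $\Gamma\preceq2C_\star$. Let $\bar\varepsilon$ be their average.

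For self-adjoint $Q$ with $\|Q-I\|_{\rm op}\le r\le1$, define

$$
U_Q=\frac1{n(n-1)}\sum_{i\ne j}\langle\zeta_i,Q\zeta_j\rangle,\qquad
W_Q=\frac1{n(n-1)}\sum_{i\ne j}\langle\varepsilon_i,Q\varepsilon_j\rangle .
$$

Then $U_Q=\langle m+\delta,Q(m+\delta)\rangle+2\langle Q(m+\delta),\bar\varepsilon\rangle+W_Q$. Hence $|U_Q-\vartheta^2|\le r\vartheta^2+E_Q$, where

$$
E_Q=4\|\delta\|\vartheta+2\|\delta\|^2+2|\langle Qm,\bar\varepsilon\rangle|+2|\langle\delta,Q\bar\varepsilon\rangle|+|W_Q| .
$$

Second moments give

$$
\mathbb E|\langle Qm,\bar\varepsilon\rangle|\le2\vartheta\sqrt{2h/n},\qquad
\mathbb EW_Q^2=\frac{2\|\Gamma^{1/2}Q\Gamma^{1/2}\|_{\rm HS}^2}{n(n-1)}\le\Big(\frac{8h}n\Big)^2 .
$$

**Independent errors.** Take $Q=I$ and $r=0$. Independence gives $\mathbb E|\langle\delta,\bar\varepsilon\rangle|\le a\eta\sqrt{2h/n}$. Thus (3) applies to $U_I$ with $\Delta^2=h/n+a^2\eta^2$. This proves the first bound.

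**Dependent errors.** In general, Cauchy–Schwarz gives

$$
\mathbb E|\langle\delta,Q\bar\varepsilon\rangle|\le\mathbb E\big[\|\hat s-s_0\|_\star\|\Pi SQ\bar\varepsilon\|_\star\big]\le\eta\sqrt{2/n}\,N(Q).
$$

Let $\Delta^2=h/n+a^2\eta^2+\beta\eta/\sqrt n$. For $j\ge1$, take $Q=Q_{2^{-j}}$ from Lemma 9, and denote the resulting quantities by $U^{(j)}$ and $E_j$. Then

$$
|U^{(j)}-\vartheta^2|\le2^{-j}\vartheta^2+E_j,\qquad\mathbb EE_j\lesssim\Delta\vartheta+2^j\Delta^2. \tag{6}
$$

The estimator is defined by

$$
T_j=\sqrt{U^{(j)}_+},\qquad\hat\jmath=\min\{j\ge1:2^j\Delta\ge T_1\},\qquad\widehat T=\min\{T_{\hat\jmath},2T_1\}.
$$

If $\vartheta\le\Delta$, then (6) gives $\mathbb ET_1^2\lesssim\Delta^2$. Hence $\mathbb E|\widehat T-\vartheta|\lesssim\Delta$.

Suppose now that $\vartheta>\Delta$, and let $\Omega=\{E_1\le\vartheta^2/4\}$. On $\Omega$ we have $\vartheta^2/4\le T_1^2\le7\vartheta^2/4$. Therefore $|\widehat T-\vartheta|\le|T_{\hat\jmath}-\vartheta|$ and $2^{\hat\jmath}\Delta\in[\vartheta/2,3\vartheta]$. At most three integers $j$ satisfy the latter condition. For each of them, (6) gives

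$$
\mathbb E|T_j-\vartheta|\le\frac{2^{-j}\vartheta^2+\mathbb EE_j}{\vartheta}\lesssim\Delta .
$$

Outside $\Omega$ we have $\vartheta^2<4E_1$ and $T_1^2\le7E_1$. There $|\widehat T-\vartheta|\le6\sqrt{E_1}\le12E_1/\vartheta$, and $\mathbb EE_1/\vartheta\lesssim\Delta$ by (6). Adding the two contributions proves the second bound. ∎

## C Gaussian target and Gaussian kernel

*Proof of Proposition 7.* We use the change of variables of [10]. The vectors $Z=X-Y$ and $Z'=X+Y$ are independent $N(0,2I_d)$. With $\kappa=2\gamma+1/2$,

$$
\xi(X)(Y)=-e^{-\gamma|Z|^2}(Z'/2+\kappa Z),\qquad K(X,Y)=e^{-\gamma|Z|^2}F,
$$

where $F=|Z'|^2/4-\kappa^2|Z|^2+2\gamma d$. Differentiating,

$$
\nabla_xK(X,Y)=e^{-\gamma|Z|^2}\big(Z'/2-2\kappa^2Z-2\gamma FZ\big).
$$

For any integrable expression, $\mathbb E[e^{-2\gamma|Z|^2}(\cdot)]=q^{-d/2}\,\widetilde{\mathbb E}[\cdot]$. Under $\widetilde{\mathbb E}$, the vector $Z$ is $N(0,(2/q)I_d)$ and $Z'$ is unchanged. Since $\kappa\asymp q\asymp1+\gamma$,

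$$
q^{d/2}b^2=\frac d2+\frac{2\kappa^2d}q\asymp d(1+\gamma),
$$

$$
q^{d/2}h^2=\widetilde{\mathbb E}F^2=\Big(\frac{4\gamma\kappa d}q\Big)^2+\frac d2+\frac{8\kappa^4d}{q^2}\asymp d(1+\gamma^2d).
$$

By Cauchy–Schwarz and the equivalence of moments for Gaussian polynomials of degree two, $\widetilde{\mathbb E}[F^2|Z|^2]\lesssim\widetilde{\mathbb E}F^2\cdot d/q$. Consequently,

$$
q^{d/2}\,\mathbb E|\nabla_xK|^2\lesssim d(1+\gamma)^3+\frac{\gamma^2d^2(1+\gamma^2d)}{1+\gamma}\lesssim\frac{d(1+\gamma^2d)^2}{1+\gamma}.
$$

Proposition 1 now gives

$$
b^2\ge\beta^2\ge\frac{h^4}{\mathbb E|\nabla_xK|^2}\gtrsim d(1+\gamma)q^{-d/2}\asymp b^2 .
$$

It remains to bound $a$. The operator $SS^*$ acts on each coordinate by $\mathcal Tg(x)=\mathbb E[k(x,Y)g(Y)]$. For $\phi(x)=\exp(-(\sqrt q-1)|x|^2/4)$, completing the square gives

$$
\mathcal T\phi=\omega^{-d/2}\phi,\qquad\mathcal T(x_i\phi)=\frac{2\gamma}\omega\,\omega^{-d/2}\,x_i\phi .
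$$

As $\phi>0$, Schur's test yields $\|S\|_{\rm op}^2=\omega^{-d/2}$. Finally, $a^2\ge\langle e,SS^*e\rangle_\star/\|e\|_\star^2$ for every nonzero $e\in\mathcal G$. The choices $e=\nabla\phi$ and $e=\nabla x_1$ give the two stated lower bounds. ∎

## D Proof of Theorem 4

Throughout, $\eta=t/\sqrt n$ and $n$ is large. Every field $\hat s$ used below is the score of a positive $C^1$ density.

### D.1 The first two terms

The term $\sqrt h$ follows from the construction in [10], which we repeat to check that it lies in $\mathcal N_n$. Take $P_0=P_\star$ and $\hat s=s_\star$. Let $(\lambda_j,f_j)$ be the nonzero eigenpairs of $C_\star$, and choose $\ell$ with $\sum_{j\le\ell}\lambda_j^2\ge h^2/2$.

Approximate the functions $\lambda_j^{-1/2}\langle\xi(\cdot),f_j\rangle$, $j\le\ell$, in $L^2(P_\star)$ by bounded, centered, orthonormal functions $\phi_j$ that do not depend on $n$. For $\sigma\in\{\pm1\}^\ell$, set

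$$
dP_\sigma=\Big(1+\sum_{j\le\ell}\sigma_j\sqrt{\frac{\lambda_j}{nh}}\,\phi_j\Big)\,dP_\star .
$$

These pairs belong to $\mathcal N_n$ for large $n$. If the approximation is close enough, $\operatorname{KSD}^2(P_\star,P_\sigma)\ge h/(4n)$ for all $\sigma$.

The $\chi^2$-divergence of the uniform mixture of the $P_\sigma^{\otimes n}$ from $P_\star^{\otimes n}$ is at most $\prod_j\cosh(\lambda_j/h)-1\le e^{1/2}-1$. The total variation distance is thus below $1/2$, and $R_n^{\rm ind}(\eta)\ge\sqrt{h/n}/16$.

For the term $at$, choose $g\in C_c^\infty$ with $\|\nabla g\|_\star=1$ and $\|S^*\nabla g\|\ge a/2$. Take $P=P_\star$ and $\hat s=s_\star$. The targets $P_\star$ and $dP_0\propto e^{\eta g}dP_\star$ produce identical observations. Their KSD values are $0$ and $\eta\|S^*\nabla g\|$, so $R_n^{\rm ind}(\eta)\ge a\eta/4$.

This proves the first bound. Since $R_n\ge R_n^{\rm ind}$, it also proves the second unless

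$$
\beta t\ge10^5\,(h+a^2t^2). \tag{7}
$$

We assume (7) from now on.

### D.2 A transport lemma

**Lemma 10.** *Let $\pi$ be a positive $C^1$ density on $\mathbb R^p$ with bounded gradient, finite second moment and finite Fisher information matrix $\mathcal I(\pi)=\int(\nabla\log\pi)(\nabla\log\pi)^\top\pi$. Let $D\succ0$, and let $V_0,V_1\succeq0$ satisfy $V_1-V_0=A+A^\top$. Then $\pi*N(0,V_0)$ and $\pi*N(0,V_1)$ have a coupling $(u_0,u_1)$ with*

$$
\mathbb E|u_1-u_0|_D^2\le\operatorname{tr}\big(DA\,\mathcal I(\pi)A^\top\big).
$$

*Proof.* Let $\pi_r=\pi*N(0,(1-r)V_0+rV_1)$ for $r\in[0,1]$. In the sense of distributions,

$$
\partial_r\pi_r=\tfrac12\sum_{i,j}(A+A^\top)_{ij}\,\partial_i\partial_j\pi_r=\operatorname{div}(A\nabla\pi_r).
$$

Thus $\pi_r$ solves the continuity equation with velocity $z_r=-A\nabla\log\pi_r$.

The score of a convolution is the conditional expectation of the score of $\pi$. Hence $\mathcal I(\pi_r)\preceq\mathcal I(\pi)$, and

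$$
\int|z_r|_D^2\,\pi_r\le\operatorname{tr}\big(DA\,\mathcal I(\pi)A^\top\big).
$$

A weakly continuous solution of the continuity equation satisfies $W_2(\pi_0,\pi_1)\le\int_0^1\|z_r\|_{L^2(\pi_r)}\,dr$ [1, Theorem 8.3.1]. Apply this with the Euclidean norm $|\cdot|_D$. ∎

The matrix $A$ need not be symmetric. This freedom lets us use every $\psi$ in (2).

### D.3 The square-root term

**Step 1: a finite-dimensional family.** Choose $\psi$ with $\|\psi\|_\nabla\le1$ such that $B=B_\psi$ satisfies $(\operatorname{tr}B)^2/\|B\|_1\ge\beta/2$. Changing the sign of $\psi$ if necessary, assume $\operatorname{tr}B>0$.

Write $\psi(x,y)=g(x)^\top\Psi g(y)$, where $g=(g_1,\dots,g_p)$ has linearly independent coordinates in $C_c^\infty$. Define

$$
D_{ij}=\langle\nabla g_i,\nabla g_j\rangle_\star,\qquad F=\mathbb E_\star gg^\top,\qquad Jw=\mathbb E_\star[(w^\top g)\,\xi].
$$

Both $D$ and $F$ are positive definite, and

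$$
\operatorname{tr}(D\Psi F\Psi^\top)=\|\psi\|_\nabla^2\le1,\qquad B=\tfrac12J(\Psi+\Psi^\top)J^*. \tag{8}
$$

For $v\in\mathbb R^p$, let $dP_v\propto e^{v^\top g}dP_\star$. Its score is $s_v=s_\star+\nabla(v^\top g)$. Applying (1) to $e^{v^\top g}-1\in C_c^\infty$ shows that $\mathbb E_{P_v}\xi_{s_v}=0$. Hence, with $w=u-v$,

$$
\operatorname{KSD}(P_u,P_v)=\big\|\mathbb E_{P_v}[\nabla(w^\top g)(X)\,k(X,\cdot)]\big\| .
$$

Using (1) again,

$$
\big|\operatorname{KSD}(P_u,P_v)-\|Jw\|\big|\le\Big\|\frac{dP_v}{dP_\star}-1\Big\|_\infty|w|_D. \tag{9}
$$

**Step 2: two covariance matrices.** Put $\Sigma=(t/20)(\Psi+\Psi^\top)$, so that $J\Sigma J^*=tB/10$. For $\epsilon>0$, let $G=J^*J+\epsilon I$. Split $M=G^{1/2}\Sigma G^{1/2}$ into its positive and negative parts $M_+$ and $M_-$, and set

$$
\Sigma_1=G^{-1/2}M_+G^{-1/2},\qquad\Sigma_0=G^{-1/2}M_-G^{-1/2},\qquad\Xi_i=J\Sigma_iJ^* .
$$

Then $\Sigma_i\succeq0$, $\Sigma_1-\Sigma_0=\Sigma$ and $\Xi_1-\Xi_0=tB/10$.

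The map $JG^{-1/2}$ is a contraction. As $\epsilon\to0$, the trace and operator norms of $M$ converge to those of $tB/10$. By (5), we can therefore fix $\epsilon$ so that

$$
\operatorname{tr}\Xi_0+\operatorname{tr}\Xi_1\le\frac t5\|B\|_1,\qquad\|\Xi_i\|_{\rm op}\le\frac t5\,a\sqrt h .
$$

The first inequality gives

$$
\sqrt{\operatorname{tr}\Xi_1}-\sqrt{\operatorname{tr}\Xi_0}\ge\frac{t\operatorname{tr}B/10}{\sqrt{2t\|B\|_1/5}}\ge\sqrt{\frac{\beta t}{80}}\ge\frac{\sqrt{\beta t}}9. \tag{10}
$$

Let $Z_i\sim N(0,\Xi_i)$. If $\Xi_i\ne0$, the second inequality gives

$$
\mathbb E\big(\|Z_i\|-\sqrt{\operatorname{tr}\Xi_i}\big)^2\le\frac{\operatorname{Var}\|Z_i\|^2}{\operatorname{tr}\Xi_i}\le2\|\Xi_i\|_{\rm op}\le\frac{h+a^2t^2}5 .
$$

The final bound is trivial if $\Xi_i=0$. By (7) and Markov's inequality,

$$
\mathbb P\Big(\big|\|Z_i\|-\sqrt{\operatorname{tr}\Xi_i}\big|>\frac{\sqrt{\beta t}}{36}\Big)\le\frac1{100}. \tag{11}
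$$

**Step 3: two experiments.** In experiment $i\in\{0,1\}$, draw independently

$$
v_i\sim N(0,n^{-4/5}I_p),\qquad w_i\sim N(0,\Sigma_i/n),
$$

and set $u_i=v_i+w_i$. The target is $P_{u_i}$, and the sample $\mathbf X=(X_1,\dots,X_n)$ is drawn from $P_{v_i}$.

Both $u_i$ and $v_i$ are $O_{\mathbb P}(n^{-2/5})$, so the pair belongs to $\mathcal N_n$ with probability tending to one. By (9), $\theta_i=\operatorname{KSD}(P_{u_i},P_{v_i})$ satisfies

$$
\sqrt n\,\theta_i=\|Z_i\|+o_{\mathbb P}(1),\qquad Z_i=\sqrt n\,Jw_i\sim N(0,\Xi_i). \tag{12}
$$

The sample has the same law in both experiments. So does the posterior density $\pi_{\mathbf X}$ of $v_i$, which is smooth and positive with Gaussian tails. Its score is

$$
\nabla\log\pi_{\mathbf X}(v)=-n^{4/5}v+\sum_{j=1}^n\big(g(X_j)-\mathbb E_{P_v}g\big).
$$

Averaging over the joint law of $(v,\mathbf X)$ gives

$$
\mathbb E\,\mathcal I(\pi_{\mathbf X})=n^{4/5}I_p+n\,\mathbb E\operatorname{Cov}_{P_v}(g)\preceq2nF \tag{13}
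$$

for large $n$. Here we used $\mathbb E\operatorname{Cov}_{P_v}(g)\to\operatorname{Cov}_{P_\star}(g)\preceq F$ and $F\succ0$.

**Step 4: coupling the targets.** Given $\mathbf X$, the parameter $u_i$ has law $\pi_{\mathbf X}*N(0,\Sigma_i/n)$. Apply Lemma 10 with $A=t\Psi/(20n)$. Optimal couplings can be chosen measurably in $\mathbf X$ [17, Corollary 5.22]. After drawing $\mathbf X$ and the coupled pair $(u_0,u_1)$, draw each $v_i$ from its conditional law given $(\mathbf X,u_i)$ in experiment $i$.

This realizes both experiments on one probability space, with a common sample. By (8) and (13),

$$
\mathbb E|u_1-u_0|_D^2\le\frac{t^2}{400n^2}\cdot2n=\frac{\eta^2}{200}.
$$

Let $D_n$ be the empirical version of $D$ computed from $\mathbf X$. The gradients $\nabla g_j$ are bounded and $v_i\to0$ in probability, so $D_n\to D$ in probability. The event

$$
\mathcal E=\big\{|u_1-u_0|_D^2\le\eta^2/2,\ D_n\preceq2D\big\}
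$$

therefore has probability at least $0.99-o(1)$.

In experiment 0, report the exact score $s_{u_0}$. In experiment 1, report $s_{u_0}$ on $\mathcal E$ and the exact score $s_{u_1}$ otherwise. On $\mathcal E$, both $\|s_{u_0}-s_{u_1}\|_\star$ and $\|s_{u_0}-s_{u_1}\|_n$ are at most $\eta$. Conditionally on $(u_i,v_i)$, the sample is thus i.i.d. from $P_{v_i}$ and the reported field is $\eta$-accurate.

**Step 5: conclusion.** By (10)–(12), for large $n$ the following statements hold together with probability at least $0.9$:

- both pairs belong to $\mathcal N_n$;
- the sample and the reported score are identical in the two experiments;
- $\sqrt n(\theta_1-\theta_0)\ge\sqrt{\beta t}/20$.

On this event, any estimator returns the same value in both experiments, so its two errors sum to at least $\theta_1-\theta_0$. The expectation of each error on the event is at most the worst-case risk of the estimator. Hence

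$$
2R_n(\eta)\ge\frac{0.9}{20}\sqrt{\frac{\beta t}n}.
$$

Together with Section D.1, this proves Theorem 4. ∎
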